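\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathop{\mathbf E}\nolimits}
\newcommand{\pr}{\mathop{\mathbf{Pr}}\nolimits}
\newcommand{\Var}{\mathop{\mathbf{Var}}\nolimits}
\newcommand{\Cov}{\mathop{\mathbf{Cov}}\nolimits}
\newcommand{\on}{\{-1,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\edist}{\widehat{\mathsf{dist}}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ASD}{\mathrm{ASD}}

\begin{document}
\title{Active Learning and the Limits of Tolerance\\ to Correlated Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
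We ask how much correlation between label errors a learning algorithm can withstand, and show that the answer is determined by active learning. In our model each label is flipped with probability $\eta$, any two flips have covariance at most $\rho$ in absolute value, and the learner may read all the labels.

For every class of constant VC dimension, every family of distributions and every constant noise rate, the largest tolerable $\rho$ is the reciprocal of the label complexity of noiseless active learning, up to a logarithmic factor and a constant factor in the error. For example, it is $\Theta(1/\log(1/\eps))$ for thresholds at high noise rates and $\Theta(\eps)$ for intervals.

In high dimension, with polynomially many examples and $\eta\ge 1/4$, the role of active learning is taken by the active statistical query model of Balcan and Feldman. Every algorithm in that model whose simulation requests $L$ labels tolerates $\rho=\Omega(1/L)$. Conversely, if any algorithm learns a class of VC dimension $d$ under correlation $\rho$, then the class has an active statistical algorithm whose simulation requests $\tilde O(d/\rho^2)$ labels. Both exponents and the constant $1/4$ are optimal. We also give a dimension that characterizes the complexity of active statistical algorithms, as asked for by Balcan and Feldman.
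\end{abstract}

\section{Introduction}
Theoretical work on noisy labels usually assumes that different labels are corrupted independently \cite{AL88}. In practice errors often have a common cause. An annotator may misread an instruction that concerns one kind of example, or an instrument may be miscalibrated in one range. Such errors do not average out as the sample grows, so even weak correlations can make the target impossible to recover.

A seemingly unrelated concern is the cost of labels. It is addressed by active learning, in which the algorithm chooses which points of an unlabeled pool are to be labeled. For some classes this reduces the number of labels needed for error $\eps$ from $1/\eps$ to $\log(1/\eps)$, and for others it gives no improvement \cite{Das05,Han14,HY15}. Balcan and Feldman \cite{BF} brought noise and label cost together in an active version of the statistical query (SQ) model of Kearns \cite{Kea98}. They showed that their algorithms tolerate independent noise and, more generally, any noise that is ``uncorrelated'' with the queries being asked.

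Their condition on the noise refers to a particular algorithm. Here we ask the corresponding question about the learning problem: \emph{how strongly can label errors be correlated before a class stops being learnable by any algorithm?} The question places no limit on the number of labels. Nevertheless its answer is a label complexity.

\subsection{Our Results}
We say that label noise is \emph{$(\eta,\rho)$-noise} if, given the target and the sample points, each label is flipped with probability $\eta$ and any two flips have covariance at most $\rho$ in absolute value. Nothing is assumed about three or more flips. Below, $d$ is the VC dimension of the class and $\eta\in(0,1/2)$ is a constant.

Our first result is a two-way relation between $\rho$ and ordinary noiseless active learning.
\begin{itemize}
\item If a class can be actively learned with $L$ labels, then it can be learned under correlation $\rho=\Omega(1/L)$ (Theorem~\ref{th:sim-any}).
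\item If it can be learned to error $\eps$ from $m$ examples under correlation $\rho$, then it can be actively learned to error $5\eps$ with $O(\frac d\rho\log\frac{dm}{\eps\rho})$ labels (Theorem~\ref{th:labels}).
\end{itemize}
For constant $d$ both reductions keep the sample size polynomial. Thus exponential label savings are possible exactly when correlation $1/\poly(\log(1/\eps))$ can be tolerated.

In high dimension the first reduction needs a sample at least exponential in $d$, and we show that this cannot be avoided. Our second result is that, once the sample has to be polynomial in $d$, the right notion is the active statistical algorithm. Define the \emph{cost} of such an algorithm as the sum of $1/\tau^2$ over the tolerances $\tau$ of its queries. Up to a logarithm, this is the number of labels used by the direct simulation in \cite{BF}.
\begin{itemize}
\item An active statistical algorithm of cost $Z$ can be simulated efficiently under correlation $\rho=\tilde\Omega(1/Z)$. For constant confidence, the numbers of labeled and unlabeled examples are those of the direct simulation under independent noise (Theorem~\ref{th:sim-sq}). This applies in particular to the halfspace algorithms of \cite{BF}.
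\item If $\eta\ge1/4$ and \emph{any} algorithm learns the class from $m$ examples under correlation $\rho$, then there is an active statistical algorithm with error $5\eps$, cost $\tilde O(d\rho^{-2}\log(m/\eps))$ and filter tolerance $\Omega(1/m^2)$ (Theorem~\ref{th:converse}). The filter tolerance improves to $\Omega(1/m)$ when $\eta$ is within $O(1/\log m)$ of $1/2$.
\end{itemize}
So the model of \cite{BF}, which was proposed as a sufficient condition for noise tolerance, is also necessary for this kind of noise. Thresholds show that the exponent in the first statement is optimal, and single Boolean variables show the same for the second. Parities show that the second statement fails at every rate below $1/4$. None of the reductions needs to know the marginal distribution. The two converse results bound labels and queries, and we make no claim about their running time.

The converses rest on one construction. Given a prior over the class, the noise draws a second concept from the prior and makes the labels symmetric between this decoy and the target, while each label is still flipped with probability exactly $\eta$. The covariance of two flips is then at most the covariance, under the prior, of the true labels of the two points. If a learner survives this noise, then many points must have labels that are strongly correlated with the label of a single point. These points form an informative filter.

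\smallskip\noindent{\bf A dimension for active statistical queries:}
Balcan and Feldman \cite[Section 6]{BF} ask for an active analogue of the SQ dimension. Our proof supplies one. It is a lower bound on the cost of every active statistical algorithm, and an upper bound up to a factor of $d$ times logarithms, with the same filter tolerance on both sides (Theorem~\ref{th:dim}).

\subsection{Additional Related Work}
For independent noise there is no converse of this kind. Efficient noise-tolerant learning is stronger than SQ learning \cite{BKW03,Fel17}, and without a bound on time every class of finite VC dimension tolerates such noise. Dependent noise has been studied for parities, where the issue is computational hardness \cite{AG11,GMR24}. Work on noisy active learning, such as \cite{BH12,HY15}, bounds the number of labels under independent flips. We are not aware of earlier work that derives label savings from the robustness of a passive learner.

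The complexity of passive SQ learning is characterized in \cite{BFJ94,Szo09,Fel12,Fel17}. The lower bound in Theorem~\ref{th:dim} is the second moment argument familiar from that line of work (see also \cite{Yan05}). The closest result on the active side is Dasgupta's splitting index \cite{Das05}, and our algorithms use his idea of measuring progress by the number of far-apart pairs of surviving hypotheses. When the flips may be arbitrarily dependent, our first result is similar in spirit to the relation between block sensitivity and decision tree depth \cite{Nis91}.

Several other tools are borrowed. Making two targets indistinguishable is a standard way to prove limits on noise tolerance \cite{KL93}. The new point here is to do so with exact marginals and controlled covariances. Cleaning a label by a vote within a cell of a fine partition is used by Hanneke and Yang \cite{HY15}, following \cite{AN12}. Answering statistical queries with one bit per example goes back to \cite{BD98}, and Blanc \cite{Bla23} uses it to control adaptivity.

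\smallskip\noindent{\bf Organization:}
Section~\ref{sec:model} defines the noise model and gives the two simulations. Section~\ref{sec:labels} derives label savings from noise tolerance. Section~\ref{sec:sq} contains the dimension and the converse for active statistical algorithms. Two further noise constructions are given in the appendices.

\section{Active Algorithms and Correlated Noise}\label{sec:model}
Let $C$ be a class of functions $X\to\on$ of VC dimension $d\ge1$, satisfying the usual measurability conditions, and let $\cD$ be a family of distributions over $X$. For $D\in\cD$ write $\dist(f,g)=\pr_{x\sim D}[f(x)\ne g(x)]$. An algorithm \emph{learns $C$ to error $\eps$ with confidence $p$} if, for every $D\in\cD$ and every target $f\in C$, its output $h$ satisfies $\dist(f,h)\le\eps$ with probability at least $p$. An \emph{active learner} receives $m$ independent points from $D$ and requests at most $L\le m$ of their labels. We always assume $m\ge2$.

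\begin{definition}\label{def:noise}
Let $\eta\in(0,1/2)$, $\rho\in(0,1]$ and $\gamma=1-2\eta$. An \emph{$(\eta,\rho)$-noise} assigns to each $D$, $f$ and $x_1,\dots,x_m$ a distribution over vectors $\xi\in\on^m$ such that
$$\E[\xi_i]=\gamma\ \text{ for all } i,\qquad |\Cov(\xi_i,\xi_j)|\le\rho\ \text{ for all } i\ne j .$$
The observed label of $x_i$ is $y_i=\xi_if(x_i)$, and $\xi$ is independent of the learner's coins. An algorithm \emph{tolerates} $(\eta,\rho)$-noise if, given $\eta$, it learns with confidence $9/10$ under every such noise.
\end{definition}

For instance, suppose that a function $\Lambda:X\to[0,1]$ with $\E[\Lambda(x)]=\eta$ is drawn at random, and then each label is flipped independently with probability $\Lambda(x_i)$. In this case $\Cov(\xi_i,\xi_j)=4\Cov(\Lambda(x_i),\Lambda(x_j))$. Under any $(\eta,\rho)$-noise, given the points, every fixed vector $a$ satisfies
\begin{equation}\label{eq:var}
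\Var\Big[\sum_i a_i\xi_i\Big]\le\rho\|a\|_1^2+\|a\|_2^2 .
\end{equation}
So the noise is nearly uncorrelated with every weighted average of many points that is fixed in advance.

We now recall the model of \cite{BF}. An \emph{active statistical query} consists of a filter $\chi:X\to[0,1]$ and a function $\phi:X\times\on\to[-1,1]$. Its \emph{mass} is $\E_D[\chi]$ and its \emph{value} on a concept $g$ is
$$Q(g)=\E_D[\chi(x)\phi(x,g(x))]\,/\,\E_D[\chi(x)] .$$
When the query is asked with tolerance $\tau\in(0,1]$ and filter tolerance $\tau_0$, the answer is within $\tau$ of $Q(f)$ if the mass is at least $\tau_0$, and is arbitrary otherwise. An algorithm has \emph{cost} $Z$ if the tolerances of its queries always satisfy $\sum_j\tau_j^{-2}\le Z$. Such an algorithm asks at most $Z$ queries, each of tolerance at least $Z^{-1/2}$. We also allow it to draw unlabeled samples, which is the variant called label-statistical in \cite{BF}. If $D$ is known, the algorithm can generate these samples itself.

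We will often write $\phi(x,\ell)=\phi_0(x)+\phi_1(x)\ell$. Note that $|\phi_0|+|\phi_1|\le1$.

\subsection{Simulating active statistical queries}
Inequality (\ref{eq:var}) does not apply directly to an adaptive algorithm. Early answers depend on the noise, so the noise can steer the algorithm towards a query with which it is correlated. Taking unused examples does not help, because their labels are not independent of the earlier ones. We show that if only one bit is kept from each example, then the whole run is nearly independent of the noise.

\begin{theorem}\label{th:sim-sq}
Let $A$ be an active statistical algorithm of cost $Z$ and filter tolerance $\tau_0$ that uses $u$ unlabeled samples and learns $C$ to error $\eps$ with confidence $p$. For $\delta\in(0,1)$ let
$$L=9Z\gamma^{-2}\ln(4Z/\delta),\qquad \rho=\delta^2/(8L),\qquad m=\lceil 1/(\rho\tau_0)\rceil .$$
There is an active learner that uses $u+m$ points and at most $L$ labels, and learns $C$ to error $\eps$ with confidence $p-\delta$ under every $(\eta,\rho)$-noise. It runs $A$ once and evaluates each query function $O(m)$ times.
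\end{theorem}
\begin{proof}
Give $u$ points to $A$ and condition on them for the rest of the proof. Let $S=(x_i,y_i)_{i\le m}$ be the remaining examples. For a query $(\chi,\phi)$ let $\phi'(x,\ell)=\gamma\phi_0(x)+\phi_1(x)\ell\in[-1,1]$. Given the points, $\phi'(x_i,y_i)$ has mean $\gamma\phi(x_i,f(x_i))$. Let $W=\max\{\sum_i\chi(x_i),\,m\tau_0\}$.

We produce a $\pm1$ coin as follows. Select index $i$ with probability $\chi(x_i)/W$, request $y_i$, and toss a coin of mean $\phi'(x_i,y_i)/2$. If no index is selected, toss a fair coin. To answer a query of tolerance $\tau$ we produce $t=\lceil8(\gamma\tau)^{-2}\ln(4Z/\delta)\rceil$ coins and return $2/\gamma$ times their average. At most $L$ coins are used in total.

Given $S$, the coins of a query are independent with mean $\hat\mu/2$. We compare this with an \emph{ideal} run in which they have mean $\mu/2$, where
$$\hat\mu=\frac1W\sum_i\chi(x_i)\phi'(x_i,y_i),\qquad \mu=\frac{\gamma\E_D[\chi(x)\phi(x,f(x))]}{s},\qquad s=\max\{\E_D[\chi],\tau_0\}.$$
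If the query has mass at least $\tau_0$ then $\mu=\gamma Q(f)$. By Hoeffding's inequality each ideal answer is invalid with probability at most $\delta/(2Z)$. Hence the ideal run succeeds with probability at least $p-\delta/2$.

We claim that $\E_S[(\hat\mu-\mu)^2]\le12\rho$ for every fixed query. Let $B=\gamma\sum_i\chi(x_i)\phi(x_i,f(x_i))$. Then $\hat\mu-B/W=\sum_ia_i(\xi_i-\gamma)$ with $\|a\|_1\le1$ and $\|a\|_\infty\le1/(m\tau_0)\le\rho$. By (\ref{eq:var}) this difference has second moment at most $2\rho$. Next, since $|B|\le W$ and $\E[B]=ms\mu$,
$$\Big|\frac BW-\mu\Big|\le\frac{|W-ms|+|B-\E[B]|}{ms}\le\frac{|\sum_i\chi(x_i)-m\E_D[\chi]|+|B-\E[B]|}{ms}.$$
Both terms in the last numerator have second moment at most $ms$, so $B/W-\mu$ has second moment at most $4/(ms)\le4\rho$. The claim follows from $(\sqrt2+2)^2\le12$.

For $|\mu|,|\hat\mu|\le1$, the KL divergence between coins of means $\mu/2$ and $\hat\mu/2$ is at most their chi-squared divergence, which is at most $(\mu-\hat\mu)^2/3$. Let $P$ be the distribution of the ideal transcript, including the randomness of $A$, and let $P_S$ be that of the real transcript given $S$. By the chain rule,
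$$\mathrm{KL}(P\,\|\,P_S)\le\frac13\E_P\Big[\sum_jt_j(\mu_j-\hat\mu_j)^2\Big],$$
where $j$ ranges over the queries. The queries on the right are drawn from $P$, which does not depend on $S$. So the claim gives $\E_S[\mathrm{KL}(P\|P_S)]\le4L\rho$. By the inequalities of Pinsker and Jensen, the expected total variation distance between $P$ and $P_S$ is at most $\sqrt{2L\rho}=\delta/2$.
\end{proof}

Balcan and Feldman \cite[Theorems 3.6 and 4.9]{BF} give polynomial-time active statistical algorithms for homogeneous halfspaces in $\mathbb R^n$ with filter tolerance $\Omega(\eps)$. The cost is $\poly(n,\log(1/\eps))$ for isotropic log-concave distributions and $O(n^2\log(1/\eps))$ for the uniform distribution on the sphere. This gives the following.

\begin{corollary}
Homogeneous halfspaces over isotropic log-concave distributions can be actively learned in polynomial time under $(\eta,\rho)$-noise, with $L=\poly(n,\log(1/\eps),1/\gamma)$ labels and $\rho=\Omega(1/L)$. On the sphere one can take $L=\tilde O(\gamma^{-2}n^2\log(1/\eps))$.
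\end{corollary}

\subsection{Simulating arbitrary active learners}
With a larger sample, the active learner does not have to be statistical. Here and later we use the following standard consequence of uniform convergence \cite{VC71} and Sauer's lemma.

\begin{lemma}\label{lem:cover}
Let $\eps_0\in(0,1/2]$. Draw $O(d\eps_0^{-2}\log(1/\eps_0))$ unlabeled points, let $\edist$ be the empirical distance, and let $V\subseteq C$ contain one concept for each labeling of these points by $C$. Then $\ln|V|=O(d\log(1/\eps_0))$, and with probability at least $99/100$ we have $|\edist(g,g')-\dist(g,g')|\le\eps_0$ for all $g,g'\in C$.
\end{lemma}

We write $f^*$ for the member of $V$ with $\edist(f,f^*)=0$. When the event of the lemma holds, $\dist(f,f^*)\le\eps_0$. Let $d^*$ be the dual VC dimension of $C$ (or $1$ if that is zero). It is known that $d^*<2^{d+1}$ \cite{Ass83}.

\begin{theorem}\label{th:sim-any}
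Suppose that a noiseless active learner $A$ uses $m$ points and $L$ labels and learns $C$ to error $\eps$ with confidence $19/20$. Then for every $\eta<1/2$ there is an algorithm that learns $C$ to error $\eps$ from $\gamma^{-2}m^{O(dd^*)}$ examples and tolerates $(\eta,\rho)$-noise for $\rho=\gamma^2/(800L)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cover} with $\eps_0=1/(1000m)$ and assume that its event holds. Partition $X$ into cells according to the vector $(g(x))_{g\in V}$. By Sauer's lemma for the dual class there are at most $M=(|V|+1)^{d^*}=m^{O(dd^*)}$ cells. The function $f^*$ is constant on each cell.

Call a cell \emph{good} if it has mass at least $\eps_0/M$ and $f\ne f^*$ on at most $1/8$ of its mass. The other cells have total mass at most $\eps_0+8\eps_0$. Draw $m$ points for $A$. Except with probability $10m\eps_0=1/100$, all of them lie in good cells and satisfy $f=f^*$.

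Draw $O(M\eps_0^{-1}(1/\rho+\log M))$ further examples, which we call voters. By the Chernoff bound, except with probability $1/100$, each good cell contains at least $1/\rho$ voters and at most a quarter of them have $f\ne f^*$. We run $A$ and answer each request by the majority of the noisy labels of the voters in the cell of the requested point.

Condition on all the points, assuming the events above, and on the coins of $A$. This fixes the requests that $A$ makes when it is given correct labels. For each such point $x$, the average noisy label in its cell, multiplied by $f(x)$, has mean at least $\gamma/2$. By (\ref{eq:var}) its variance is at most $2\rho$. By Chebyshev's inequality, all of these votes are correct except with probability $8L\rho/\gamma^2=1/100$. In that case our run is the noiseless run of $A$. The total loss in confidence is at most $4/100$.
\end{proof}

\section{From noise tolerance to label savings}\label{sec:labels}
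We now prove a converse to Theorem~\ref{th:sim-any}. The active learner that we construct never runs the noise-tolerant algorithm. We only use its existence, which constrains every prior over $C$. Since $\Var[\xi_i]\le4\eta$, nothing is lost by assuming $\rho\le4\eta$, and we do so from now on.

\subsection{Preliminaries}
A \emph{prior} is a finitely supported distribution $w$ over $C$. It is \emph{$\eps$-spread} for $D$ if two independent draws $f,g\sim w$ satisfy $\dist(f,g)\le2\eps$ with probability at most $1/2$. We write
$$\psi(x)=\E_{g\sim w}[g(x)],\qquad K(x,x')=\Cov_{g\sim w}(g(x),g(x')) .$$
In particular $K(x,x)=1-\psi(x)^2$. In the next two lemmas we assume that some algorithm learns $C$ to error $\eps$ from $m$ examples and tolerates $(\eta,\rho)$-noise, and that $w$ is $\eps$-spread for $D\in\cD$.

\begin{lemma}\label{lem:sym}
Let $G\subseteq X^m$. Suppose that for each $\bar x\in G$ and all $f,g$ in the support of $w$ there is a distribution $P_{\bar x,f,g}$ over label vectors such that
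\begin{enumerate}
\item $P_{\bar x,f,g}=P_{\bar x,g,f}$;
\item for fixed $\bar x$ and $f$, if $g\sim w$ and $y\sim P_{\bar x,f,g}$, then the variables $\xi_i=y_if(x_i)$ satisfy the conditions of Definition~\ref{def:noise}.
\end{enumerate}
Then $D^m(G)\le2/5$.
\end{lemma}
\begin{proof}
Use the noise of item 2 when $\bar x\in G$ and independent flips of rate $\eta$ otherwise. This is an $(\eta,\rho)$-noise. Draw the target $f$ from $w$ and let $h$ be the learner's output. Given $\bar x\in G$, the triples $(f,g,h)$ and $(g,f,h)$ have the same distribution. So the events $\dist(h,f)\le\eps$ and $\dist(h,g)\le\eps$ are equally likely. They hold together with probability at most $1/2$, and hence each has probability at most $3/4$. Therefore $9/10\le1-D^m(G)/4$.
\end{proof}

The next lemma contains our main construction.

\begin{lemma}\label{lem:decoy}
With probability at least $3/5$, a sample $\bar x\sim D^m$ has $K(x_i,x_i)>4\eta$ for some $i$ or $|K(x_i,x_j)|>\rho$ for some $i\ne j$. Consequently:
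\begin{enumerate}
\item $\pr_{x\sim D}[K(x,x)>\rho]\ge1/(2m)$;
\item if $\eta\ge1/4$, then $\pr_{x,x'\sim D}[|K(x,x')|>\rho]\ge1/m^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G$ be the set of samples with neither property. For $s\in[-1,1]$ and $a,b\in\on$ define
$$F_s(a,b)=\frac{2\gamma}{1+s^2}\cdot\begin{cases}a&\text{if }a=b,\\-s&\text{if }a\ne b.\end{cases}$$
This function is symmetric in $a$ and $b$. If $b$ is random with mean $s$, then $b=a$ with probability $(1+as)/2$, and so
\begin{equation}\label{eq:mean}
\E_b[F_s(a,b)]=\frac{2\gamma}{1+s^2}\left(\frac{1+as}2\,a-\frac{1-as}2\,s\right)=\gamma a .
\end{equation}
For $\bar x\in G$ and $s=\psi(x_i)$ we have $1+s^2=2-K(x_i,x_i)\ge2-4\eta=2\gamma$, so $|F_s|\le1$. Let $P_{\bar x,f,g}$ be the product distribution in which $y_i$ has mean $F_{\psi(x_i)}(f(x_i),g(x_i))$. It is symmetric in $f$ and $g$.

Fix $\bar x$ and $f$, and draw $g\sim w$. By (\ref{eq:mean}), $\E[\xi_i]=\gamma$. The conditional mean $\E[\xi_i\mid g]$ is a function of the bit $g(x_i)$ with values in $[-1,1]$. It is therefore affine in $g(x_i)$, with a slope $c_i\in[-1,1]$. Since the labels are independent given $g$, for $i\ne j$ we get
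$$|\Cov(\xi_i,\xi_j)|=|c_ic_jK(x_i,x_j)|\le\rho .$$
Lemma~\ref{lem:sym} now gives $D^m(G)\le2/5$.

If $K(x_i,x_i)\le\rho$ for all $i$, then $\bar x\in G$ by the Cauchy--Schwarz inequality and $\rho\le4\eta$. A union bound over the points gives item 1. If $\eta\ge1/4$, then $K(x,x)\le4\eta$ always holds, and a union bound over the pairs gives item 2.
\end{proof}

\subsection{Active learning algorithm}
All of our converse results use Algorithm~\ref{alg:elim}. They differ only in how line 4 is carried out.

\begin{algorithm}[h]
\caption{{\tt Eliminate}: learning by elimination from spread priors}\label{alg:elim}
\begin{algorithmic}[1]
\STATE Obtain $V$ and $\edist$ from Lemma~\ref{lem:cover}, with a parameter $\eps_0\le\eps/2$.
\WHILE{$V$ contains an \emph{edge}, that is, a pair $\{g,g'\}$ with $\edist(g,g')>4\eps+\eps_0$}
\STATE Let $w$ be the distribution of a random endpoint of a uniformly random edge.
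\STATE Ask one question, chosen according to $w$, and delete from $V$ the concepts it rules out.
\ENDWHILE
\RETURN any member of $V$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:elim}
Assume the event of Lemma~\ref{lem:cover}. Then every prior $w$ in line 3 is $\eps$-spread. If $\beta_j$ is the $w$-mass deleted in round $j$, then $\sum_j\beta_j\le2\ln|V|+1$, where $V$ is the initial set. If $f^*$ is never deleted, then the output has error at most $5\eps$.
\end{lemma}
\begin{proof}
The endpoints of an edge are at true distance more than $4\eps$. So a ball of radius $2\eps$ contains at most one endpoint of each edge and has $w$-mass at most $1/2$. This shows that $w$ is $\eps$-spread.

Deleting mass $\beta_j$ destroys at least a $\beta_j$ fraction of the edges. There are at most $|V|^2$ edges initially, and at least one at the start of each round. Hence the masses deleted before any given round sum to at most $2\ln|V|$, and that round adds at most $1$.

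At the end no edge is left. If $f^*$ has survived, the output $h$ has $\edist(h,f)=\edist(h,f^*)\le4\eps+\eps_0$, and so $\dist(h,f)\le4\eps+2\eps_0\le5\eps$.
\end{proof}

\begin{theorem}\label{th:labels}
Suppose that some algorithm learns $C$ to error $\eps$ from $m$ examples and tolerates $(\eta,\rho)$-noise, where $\rho\le4\eta$. Then there is a noiseless active learner that learns $C$ to error $5\eps$ with confidence $19/20$, using $O(\frac d\rho\log\frac{dm}{\eps\rho})$ labels and $\poly(d,m,1/\eps,1/\rho)$ unlabeled points.
\end{theorem}
\begin{proof}
In line 4, draw fresh points until one lies in $H=\{x:K(x,x)>\rho\}$. Request its label and delete the concepts that disagree with it. Whatever the label is, the deleted mass is at least $(1-|\psi(x)|)/2\ge K(x,x)/4>\rho/4$. By Lemma~\ref{lem:elim} there are at most $R=4(2\ln|V|+1)/\rho=O(d\rho^{-1}\log(1/\eps_0))$ rounds.

Assume the event of Lemma~\ref{lem:cover}. In every round $w$ is $\eps$-spread, so $D(H)\ge1/(2m)$ by Lemma~\ref{lem:decoy}. The requested point is distributed as $D$ conditioned on $H$. Hence the round deletes $f^*$ with probability at most $2m\eps_0$. Take $\eps_0=(c\eps\rho/(dm))^2$ for a sufficiently small constant $c$, so that $2m\eps_0R\le1/100$. Finally, the expected number of fresh points is at most $2mR$. Giving up after $200mR$ points adds at most $1/100$ to the failure probability.
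\end{proof}

Theorems~\ref{th:sim-any} and~\ref{th:labels} together give our first equivalence.

\begin{corollary}\label{cor:const}
Fix a class $C$ of finite VC dimension, a family $\cD$ and a rate $\eta\in(0,1/2)$, and consider algorithms that use $\poly(1/\eps)$ points. If $L$ labels suffice for noiseless active learning to error $\eps$, then correlation $\Omega(1/L)$ can be tolerated at error $\eps$. If correlation $\rho$ can be tolerated at error $\eps$, then $O(\rho^{-1}\log(1/\eps))$ labels suffice for error $5\eps$.
\end{corollary}

In the second statement we may assume $\rho\ge\eps$, since otherwise passive learning already meets the bound.

\subsection{Simple examples}\label{sec:examples}
In these examples $\eta$ is fixed and $\eps$ is small.

\paragraph{Thresholds:}
For the uniform distribution on $[0,1]$, binary search and Theorem~\ref{th:sim-any} show that correlation $\Omega(1/\log(1/\eps))$ can be tolerated. In Appendix~\ref{app:thr} we show that for $\eta\ge2/5$ this is optimal up to a constant, whatever the sample size. So the value of $\rho$ in Theorem~\ref{th:sim-any} cannot be improved. Thresholds have an active statistical algorithm of cost $O(\log(1/\eps))$ \cite[Section 2.3]{BF}, so the value of $\rho$ in Theorem~\ref{th:sim-sq} is optimal up to the factor $\ln Z$.

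\paragraph{Intervals:}
Split $[0,1]$ into $k=\lfloor1/(2\eps)\rfloor$ equal intervals and let $w$ be uniform on them. This prior is $\eps$-spread and $K(x,x)<4/k$ everywhere. By Lemma~\ref{lem:decoy}, a tolerable correlation must be $O(\eps)$. Theorem~\ref{th:sim-any}, applied to a passive learner with $O(1/\eps)$ examples, matches this bound.

\paragraph{Arbitrary distributions:}
The \emph{star number} of $C$ is the largest $k$ for which there are points $x_1,\dots,x_k$ and concepts $h_0,\dots,h_k$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. If it is infinite, the argument for intervals applies to the uniform distribution on such points, and a distribution-free learner can only tolerate $\rho=O(\eps)$. If it is finite, then it bounds the disagreement coefficient under every distribution \cite{HY15}, and disagreement-based learning uses $\poly(\log(1/\eps))$ labels and $\poly(1/\eps)$ points \cite{Han14}. Thus a class can be learned under all distributions with correlation $1/\poly(\log(1/\eps))$ if and only if its star number is finite.

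\paragraph{Shattered sets:}
For the class of all functions on $d$ equally likely points, a majority vote at each point tolerates $\rho=\Omega(\eps)$ with $\poly(d,1/\eps)$ examples, by (\ref{eq:var}) and Markov's inequality. Active learning needs $\Omega(d)$ labels. So the factor $d$ in Theorem~\ref{th:labels} is needed, up to a logarithm.

\section{From noise tolerance to active statistical algorithms}\label{sec:sq}
The learner of Theorem~\ref{th:labels} makes full use of each labeled example, and in high dimension this cannot be imitated by filters of inverse polynomial mass. We now use the second item of Lemma~\ref{lem:decoy} to obtain a statistical algorithm. We first identify the quantity that governs the cost of such algorithms.

\subsection{A dimension for active statistical queries}
\begin{definition}
For a prior $w$, let $v(w)$ be the supremum of $\Var_{g\sim w}[Q(g)]$ over all active statistical queries of mass at least $\tau_0$. The \emph{active statistical dimension} $\ASD(C,D,\eps,\tau_0)$ is the supremum of $1/v(w)$ over all $\eps$-spread priors $w$.
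\end{definition}

\begin{theorem}\label{th:dim}
Let $\cD=\{D\}$, assume that an $\eps$-spread prior exists, and let $\Delta=\ASD(C,D,\eps,\tau_0)$.
\begin{enumerate}
\item Every active statistical algorithm with filter tolerance $\tau_0$ that learns $C$ to error $\eps$ with confidence $9/10$ has cost at least $\Delta/7$.
\item There is an active statistical algorithm with filter tolerance $\tau_0$ that learns $C$ to error $5\eps$ with confidence $19/20$ and has cost $O\big(d\Delta\log(2\Delta)\log\frac{2\Delta}{\eps\tau_0}\big)$.
\end{enumerate}
\end{theorem}

We prove the upper bound in a form that also applies when $D$ is unknown.

\begin{lemma}\label{lem:sqelim}
Let $v\in(0,1]$. Suppose that, given any $\eps$-spread prior $w$ and any $\delta>0$, one can use $\poly(1/\tau_0,\log(1/\delta))$ unlabeled samples to find, with probability $1-\delta$, a query of mass at least $\tau_0$ with $\Var_w[Q]\ge v$. Then $C$ can be learned to error $5\eps$ with confidence $19/20$ by an active statistical algorithm with filter tolerance $\tau_0$ and cost
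$$Z=O\Big(\frac dv\log\frac2v\,\log\frac2{\eps\tau_0v}\Big),$$
which uses $\poly(d,1/\eps,1/\tau_0,1/v)$ unlabeled samples.
\end{lemma}
\begin{proof}
Let $\kappa=\sqrt v/16$ and run Algorithm~\ref{alg:elim} with $\eps_0=\min\{\eps/2,\kappa\tau_0/2\}$. In line 4 we first find a query as in the hypothesis. Using fresh unlabeled samples, we then compute estimates $\hat Q(g)\in[-1,1]$ with $|\hat Q(g)-Q(g)|\le\kappa$ for all $g\in V$. The algorithm gives up if its cost would exceed $Z$, so there are at most $Z+1$ rounds. Polynomially many samples therefore ensure that, with probability at least $19/20$, the event of Lemma~\ref{lem:cover} holds and both steps succeed in every round. Assume that this is the case.

The tolerance is chosen according to the scale from which the variance comes. Let $a_0$ be a median of $\hat Q(g)$ under $w$, and let $Y=|\hat Q(g)-a_0|\in[0,2]$. Then $\E[Y^2]\ge\Var_w[\hat Q]\ge(\sqrt v-\kappa)^2\ge3v/4$. With $\theta_i=2^{i-1}\sqrt v$ and $I=\lceil\log_2(4/\sqrt v)\rceil$ we have
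$$Y^2\le\frac v4+\sum_{i=0}^{I-1}4\theta_i^2\,\mathbf 1[Y>\theta_i].$$
Hence some $\theta=\theta_i\in[\sqrt v/2,2)$ satisfies $\pr[Y>\theta]\ge v/(8I\theta^2)$. We ask the query with tolerance $\tau=\theta/4$, receive an answer $a$, and delete every $g$ with $|\hat Q(g)-a|>\theta/2$.

The concept $f^*$ survives. Indeed $|Q(f^*)-Q(f)|\le2\eps_0/\tau_0\le\kappa$, and so $|\hat Q(f^*)-a|\le2\kappa+\tau\le\theta/2$.

If $|a-a_0|\le\theta/2$, then every $g$ with $Y>\theta$ is deleted. Otherwise all survivors lie strictly on one side of the median, and mass at least $1/2$ is deleted. In both cases the deleted mass satisfies
$$\beta\ge\tfrac12\pr[Y>\theta]\ge\frac v{256\,I\tau^2}.$$
By Lemma~\ref{lem:elim}, the total cost is at most $256\,I(2\ln|V|+1)/v\le Z$ and the output has error at most $5\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}]
Item 2 is Lemma~\ref{lem:sqelim} with $v=1/(2\Delta)$. The query can be found without samples because $D$ is known.

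For item 1, let $w$ be $\eps$-spread and consider an algorithm of cost $Z$. The \emph{default} answer to a query is $\E_w[Q]$, or $0$ if its mass is below $\tau_0$. Let the oracle give the default answer whenever it is valid, and the exact value otherwise. Fix the coins and the unlabeled samples of the algorithm. Consider the run in which all answers are default, and let $h$ be its output. For a target $f\sim w$, Chebyshev's inequality shows that the actual run differs from this one with probability at most $\sum_jv(w)\tau_j^{-2}\le v(w)Z$. Since $w$ is $\eps$-spread, the concepts within distance $\eps$ of $h$ have mass at most $1/\sqrt2<3/4$. Therefore $9/10\le3/4+v(w)Z$, which gives $Z\ge1/(7v(w))$.
\end{proof}

\subsection{Active statistical algorithm}
For a prior $w$ and a point $z$ let
$$N(z)=\{x:|K(z,x)|>\rho\}.$$
We call $z$ a \emph{$p$-anchor} if $D(N(z))\ge p$. Our filters are the sets $N(z)$, which can be computed from $w$ without knowing $D$.

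\begin{theorem}\label{th:converse}
Let $\eta\ge1/4$, and suppose that some algorithm learns $C$ to error $\eps$ from $m$ examples and tolerates $(\eta,\rho)$-noise. Then there is an active statistical algorithm that learns $C$ to error $5\eps$ with confidence $19/20$, has filter tolerance $1/(4m^2)$ and cost
$$O\Big(\frac d{\rho^2}\log\frac2\rho\,\log\frac m{\eps\rho}\Big),$$
and uses $\poly(d,m,1/\eps,1/\rho)$ unlabeled samples. If $1-2\eta\le1/(4+\ln m)$, then the filter tolerance can be taken to be $1/(8m)$.
\end{theorem}
\begin{proof}
Let $w$ be $\eps$-spread and let $p=1/(2m^2)$. By Lemma~\ref{lem:decoy}, $\E_{z\sim D}[D(N(z))]\ge2p$. It follows that the $p$-anchors have mass at least $p$. When $1-2\eta\le1/(4+\ln m)$, Lemma~\ref{lem:sparse} in Appendix~\ref{app:sparse} gives the same conclusion with $p=1/(4m)$.

Draw $O(p^{-1}\log(2/\delta))$ candidates $z$ from $D$, and estimate each $D(N(z))$ to within $p/4$ from fresh unlabeled samples. With probability at least $1-\delta$, some candidate has an estimate of at least $3p/4$, and every such candidate has $D(N(z))\ge p/2$. For such a point $z$ define the query
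$$\chi(x)=\mathbf 1[x\in N(z)],\qquad\phi(x,\ell)=\ell\cdot\sgn(K(z,x)).$$
By linearity,
$$\Cov_{g\sim w}\big(g(z),Q(g)\big)=\E_{x\sim D}\big[\,|K(z,x)|\ \big|\ x\in N(z)\big]>\rho .$$
Since $\Var_w[g(z)]\le1$, the Cauchy--Schwarz inequality gives $\Var_w[Q]\ge\rho^2$. The theorem follows from Lemma~\ref{lem:sqelim} with $v=\rho^2$ and $\tau_0=p/2$.
\end{proof}

Combining this with Theorem~\ref{th:sim-sq}, for $\delta=1/20$, we obtain our second equivalence.

\begin{corollary}\label{cor:main}
Let $C_n$ be classes of VC dimension $\poly(n)$ with families of distributions $\cD_n$, and fix $\eta\in[1/4,1/2)$. The following are equivalent.
\begin{enumerate}
\item $C_n$ has an active statistical algorithm of cost $\poly(n,\log(1/\eps))$ whose inverse filter tolerance and number of unlabeled samples are $\poly(n,1/\eps)$.
\item $C_n$ can be learned from $\poly(n,1/\eps)$ examples under $(\eta,\rho)$-noise, for some $\rho\ge1/\poly(n,\log(1/\eps))$.
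\item Item 2 holds for a learner that requests only $\poly(n,\log(1/\eps))$ of the labels.
\end{enumerate}
\end{corollary}

Item 1 does not mention $\eta$. So a class that satisfies item 2 at rate $1/4$ satisfies it at every rate below $1/2$.

\subsection{Tightness of the bounds}
We apply Theorem~\ref{th:dim} to two classes over the uniform distribution on $\on^n$. In both, distinct concepts are at distance $1/2$, so the uniform prior is $\eps$-spread for all $\eps<1/4$.

\paragraph{Variables:}
Let $C$ consist of the $n$ coordinate functions, so that $d\le\log_2n$. If the target is coordinate $k$, the vector $T=\frac1m\sum_iy_ix_i$ has mean $\gamma e_k$. Separating the variance due to the points from the variance due to the noise gives
$$\E\|T-\gamma e_k\|^2\le\frac{2n}m+\rho\,\E|\langle x_1,x_2\rangle|\le\frac{2n}m+\rho\sqrt n .$$
The largest coordinate of $T$ identifies the target whenever $\|T-\gamma e_k\|<\gamma/2$. By Markov's inequality, $m=\lceil160n/\gamma^2\rceil$ examples suffice under correlation $\rho=\gamma^2/(80\sqrt n)$.

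Now take a query of mass at least $\tau_0$, and write $\E_\chi$ for expectation under $D$ reweighted by $\chi$. Up to an additive constant, its value on coordinate $k$ is $u_k$, where $u=\E_\chi[\phi_1(x)x]$. For a unit vector $e$ and $t>0$, Jensen's inequality gives
$$\exp\big(t\E_\chi|\langle e,x\rangle|\big)\le\tau_0^{-1}\E_D\big[\exp(t|\langle e,x\rangle|)\big]\le2\tau_0^{-1}\exp(t^2/2).$$
Optimizing over $t$ yields $\|u\|^2\le2\ln(2/\tau_0)$. Hence $\ASD\ge n/(2\ln(2/\tau_0))$. For constant $\eta$ and $\tau_0\ge1/\poly(m)$, every active statistical algorithm has cost $\Omega(\rho^{-2}/\log(1/\rho))$. So the exponent $2$ in Theorem~\ref{th:converse} is optimal.

\paragraph{Parities:}
Let $C$ be the class of all $2^n$ parities. By Parseval's identity, a query of mass at least $\tau_0$ has variance at most $2^{-n}\E_D[\chi^2]/\E_D[\chi]^2\le2^{-n}/\tau_0$. Hence $\ASD\ge\tau_02^n$. By Theorem~\ref{th:converse}, learning at a rate $\eta\ge1/4$ under correlation $1/\poly(n)$ requires $2^{\Omega(n)}$ examples. Since $O(n)$ noiseless labels suffice, the sample size in Theorem~\ref{th:sim-any} must be exponential in $d$.

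On the other hand, let $\eta=1/4-\theta$ with $\theta>0$, and take $\rho=\theta^2/40$ and $m\ge40n/\theta^2$. By (\ref{eq:var}), with probability at least $19/20$ at most an $\eta+\theta/2$ fraction of the labels are flipped. By Hoeffding's inequality, with probability at least $19/20$ every other parity differs from the target on more than a $1/2-\theta=2(\eta+\theta/2)$ fraction of the points. When both events hold, the target is the unique parity with the fewest disagreements. So at every rate below $1/4$, parities tolerate constant correlation with $O(n)$ examples, and Theorem~\ref{th:converse} does not extend to such rates.

\section{Discussion}
We showed that saving labels and withstanding correlated label errors are closely tied. In constant dimension the best label complexity and the largest tolerable correlation are reciprocal up to a logarithm. In high dimension and at high noise rates, tolerance to correlation is polynomially equivalent to learnability by active statistical queries. Lower bounds in the active statistical model therefore have an unconditional meaning: they describe noise under which no algorithm can learn.

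Several questions remain. Our converse algorithms maintain an explicit cover of the class, and it would be interesting to know for which classes the filters $N(z)$ can be found efficiently. We do not have a characterization for polynomial samples in high dimension at constant rates below $1/4$. Finally, we do not know the exact dependence on $n$ and $\eps$ of the correlation that halfspaces on the sphere can tolerate with polynomially many examples.

\appendix
\section{Filters of mass $\Omega(1/m)$}\label{app:sparse}
The noise in Lemma~\ref{lem:decoy} is unavailable as soon as a single pair of sample points is strongly correlated. At higher noise rates there is room to cancel a few such pairs at every point.

\begin{lemma}\label{lem:sparse}
Suppose that some algorithm learns $C$ to error $\eps$ from $m$ examples and tolerates $(\eta,\rho)$-noise, where $\gamma\le1/(4+\ln m)$. Let $w$ be $\eps$-spread for $D\in\cD$ and let $p=1/(4m)$. Then the $p$-anchors have mass at least $p$.
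\end{lemma}
\begin{proof}
Suppose not. Given a sample $\bar x$, join indices $i\ne j$ if $|K(x_i,x_j)|>\rho$. Let $G$ be the set of samples for which this graph has maximum degree at most $r=\lceil\log_4m\rceil\le1+\ln m$. The sample contains an anchor with probability less than $1/4$. Given that $x_i$ is not an anchor, it has more than $r$ neighbors with probability at most $(mp)^{r+1}\le1/(4m)$. Hence $D^m(G)\ge1/2$.

Let $\bar x\in G$. For each joined pair $e=\{i,j\}$ with $i<j$, draw an independent uniform sign $\sigma_e$, and set $b_{e,i}=1$ and $b_{e,j}=-K(x_i,x_j)$. Given the signs, draw the labels independently, with $y_i$ of mean
$$\gamma\Big(f(x_i)+g(x_i)-\psi(x_i)+\sum_{e\ni i}b_{e,i}\sigma_e\Big).$$
This is at most $\gamma(3+r)\le1$ in absolute value. The resulting distribution $P_{\bar x,f,g}$ is symmetric in $f$ and $g$.

For fixed $f$ and $g\sim w$ we have $\E[y_i]=\gamma f(x_i)$. If $i$ and $j$ are not joined, then $|\Cov(y_i,y_j)|=\gamma^2|K(x_i,x_j)|\le\rho$. If they are joined by $e$, then $\Cov(y_i,y_j)=\gamma^2(K(x_i,x_j)+b_{e,i}b_{e,j})=0$. Lemma~\ref{lem:sym} gives $D^m(G)\le2/5$, a contradiction.
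\end{proof}

\section{Lower bound for thresholds}\label{app:thr}
For thresholds the noise can do better than in Lemma~\ref{lem:decoy} by placing the decoy at a random scale.

\begin{lemma}
Let $\eta\ge2/5$, and let $J\ge1$ be an integer with $4^{-J}>2\eps$. No algorithm, with any number of examples, learns thresholds over the uniform distribution on $[0,1)$ to error $\eps$ and tolerates $(\eta,1/J)$-noise.
\end{lemma}
\begin{proof}
Divide $[0,1)$ recursively into four equal parts, to depth $J$. We use the concepts $f_t(x)=\sgn(x-t)$, where $t$ is the midpoint of a leaf. Draw such a $t$ uniformly and, independently, a uniform $j\in\{1,\dots,J\}$. Let $I$ be the interval of depth $j-1$ that contains $t$, and let $a$ be the child of $I$ that contains $t$. Draw $t'$ uniformly from the leaf midpoints in $I\setminus a$, and let $a'$ be the child that contains $t'$. Given $j$, the pair $(t,t')$ is exchangeable.

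Given $(j,t,t')$, the labels are independent. The mean of the label at $x$ is defined as follows.
\begin{itemize}
\item If $x\notin I$, it is $\gamma f_t(x)=\gamma f_{t'}(x)$.
\item If $x\in a$, it is $\gamma f_t(x)$. If $x\in a'$, it is $\gamma f_{t'}(x)$.
\item Suppose that $x$ lies in a third child $c$, and let $a''$ be the fourth. For a child $b\ne c$, let $s_b$ be the common value at $x$ of the thresholds in $b$. Let $s_c$ be the average value at $x$ of the thresholds in $c$. The mean is $\frac\gamma2(3s_a+3s_{a'}-3s_{a''}-s_c)$.
\end{itemize}
All of these means are at most $5\gamma\le1$ in absolute value, and the rule is symmetric in $t$ and $t'$.

Fix $t$ and $j$. If $x\notin I\setminus a$, the mean is $\gamma f_t(x)$ for every $t'$. If $x$ lies in a child $c\ne a$, let $b,b'$ be the other two children. Then $t'$ lies in each of $c,b,b'$ with probability $1/3$, and the mean averaged over $t'$ is
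$$\frac13\Big(\gamma s_c+\frac\gamma2(3s_a+3s_b-3s_{b'}-s_c)+\frac\gamma2(3s_a+3s_{b'}-3s_b-s_c)\Big)=\gamma s_a=\gamma f_t(x).$$
So for target $f_t$ every label is flipped with probability $\eta$, even given $j$. The covariance of the flips at two points $x,x'$ is therefore the average over $j$ of their covariances given $j$. Such a covariance vanishes unless $x\in I\setminus a$, and this holds for at most one $j$. Hence we have defined an $(\eta,1/J)$-noise.

Finally, $\dist(f_t,f_{t'})\ge4^{-J}>2\eps$. By symmetry, the output of any learner is within $\eps$ of $f_t$ with probability at most $1/2$.
\end{proof}

\end{document}
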